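# Limits of Contracts and Synchronization for Trace Formula Implication

Claude

*Autonomous unpublished manuscript*

**Abstract.** Trace formulas specify the executions of recursive programs by means of chop and least fixed points. The calculus of Heidler and Hähnle for implication between them is incomplete, and they propose to generalize its contracts and its grammar-based synchronization towards completeness. We establish a limit to this approach. Call a calculus *local* if each of its theorems follows from finitely many universal statements about tuples of states. Their calculus remains local when it is given cut and oracles for first-order validity, procedure contracts and grammar inclusion. We construct a valid implication, between a nondeterministic loop and a context-free specification, that no local calculus proves. It says that an error-detecting checksum detects errors. For $n$-bit checksums and statements about a fixed number $k\ge2$ of states, $2^{\Theta(n)}$ auxiliary relations are necessary and sufficient. Making this number polynomial takes $\Theta(n)$ bits of history or prophecy variables. For deterministic recursive programs, all valid specifications follow from finitely many such statements if and only if NP = EXPTIME.

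## 1 Introduction

Deductive verification reduces a claim about executions of unbounded length to finitely many claims about a few states each. A loop invariant is checked on two consecutive states. A procedure contract relates the states at call and return. For pre- and postconditions this reduction loses nothing: Hoare logic is complete relative to an oracle for arithmetic [4].

The trace logic of Gurov and Hähnle [8] specifies whole executions. Its program calculus is complete relative to an oracle for *implication between trace formulas*. Heidler and Hähnle [9] gave a sequent calculus for such implications. It is built on fixed point induction, state-based *contracts*, and a *synchronization* rule that compares fixed point formulas as grammars. They observe that the calculus is incomplete and that general synchronization needs context-free inclusion, which is undecidable. They leave open how contracts and synchronization can be generalized towards completeness.

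Undecidability does not settle this question, because a relative completeness theorem may consult an oracle. Suppose, then, that every first-order fact, every procedure contract and every grammar inclusion is granted for free. Can all valid implications be proved?

They cannot. The obstacle is the reduction to a few states at a time, so it also affects every other calculus that works in this way. We proceed in four steps:

1. We define a *certificate* of a sequent as a finite set of true universal statements about states that forces the sequent to hold. Every sequent derivable in the calculus of [9], extended with cut and the three oracles, has a certificate (Theorem 1).
2. We give an explicit valid sequent without a certificate (Theorem 2). Its antecedent is one nondeterministic loop, and its succedent has no conjunction.
3. We quantify the failure (Theorem 2). With statements about at most $k\ge2$ states, the $n$-bit instance of the sequent needs $2^{\Omega_k(n)}$ auxiliary relations. To get by with polynomially many, it needs $\Omega_k(n)$ bits of ghost state. Both bounds are tight up to the hidden constants.
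4. For the deterministic programs that [9] mainly targets, we give one valid specification that has no certificate unless NP = EXPTIME. If the two classes coincide, then all valid specifications have certificates (Theorem 3).

Some restriction on calculi is unavoidable here, since an implication with arithmetical atoms can be translated wholesale into arithmetic. Our bounds do not apply to that translation, or to rules that record the trace in an unbounded ghost variable.

Section 2 recalls trace formulas, and Section 3 introduces certificates. Section 4 proves the main lower bound, while Section 5 treats deterministic programs. Related work and conclusions follow in Sections 6 and 7. Two longer proofs are in the appendices.

## 2 Trace Formulas

We use the logic of [8,9], but allow its atoms to be reinterpreted.

**Definition 1 (Syntax and Semantics).** *Trace formulas* are given by
$$\Phi ::= p \mid R \mid X \mid \Phi\land\Phi \mid \Phi\lor\Phi \mid \Phi\frown\Phi \mid \mu X.\Phi ,$$
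where $p$ is a unary and $R$ a binary relation symbol. In a relational structure with universe $A$, a formula denotes a set of *traces*, that is, a subset of $A^+$:

- $p$ denotes the traces whose first element satisfies $p$.
- $R$ denotes the traces $ss'$ with $R(s,s')$.
- $\Phi\frown\Psi$ denotes the traces $\sigma s\sigma'$ with $\sigma s$ in $\Phi$ and $s\sigma'$ in $\Psi$.
- $\land$, $\lor$ and $\mu$ denote intersection, union and least fixed point. Free variables are interpreted by a valuation.

A sequent $\Gamma\vdash\Delta$ of closed formulas is *valid in* the structure if every trace of $\bigwedge\Gamma$ is a trace of $\bigvee\Delta$.

The *standard structure* $\mathcal S$ consists of the program states, which assign integers to variables. It has a symbol for every relation on states, of any positive arity. "Valid" and "true" refer to $\mathcal S$ unless another structure is named. Chop binds more strongly than $\land$ and $\lor$. We write $[m]=\{1,\dots,m\}$ and
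$$\Phi^*\Psi := \mu X.(\Psi\lor\Phi\frown X).$$

The language `Rec` has **skip**, assignments, sequencing, conditionals and parameterless recursive procedures. The terminating runs of a program $S$ are the traces of its *strongest trace formula* $\mathit{stf}(S)$ [8]. This formula renders **skip** as the identity $\mathit{Id}$, an assignment $x:=a$ as its relation $\mathit{Sb}_x^a$, and sequencing as chop. A conditional becomes $(b\land \mathit{Id}\frown\mathit{stf}(S_1))\lor(\bar b\land \mathit{Id}\frown\mathit{stf}(S_2))$. A call becomes $\mathit{Id}$ followed by the fixed point formula of the procedure body, or by its recursion variable.

We need three standard facts, each proved by induction on formulas.

**(F1)** In every structure, a least fixed point is the union of its finite approximants.

**(F2)** Membership of a trace in a closed formula depends only on the predicates that hold at its positions and the relations that hold between consecutive positions. For a fixed formula, it is decidable from these data in polynomial time, by computing the fixed points on the intervals of the trace.

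**(F3)** A closed formula $\Phi$ without predicates can be read as a grammar, with relation symbols as letters and chop as concatenation. Let $\mathcal L(\Phi)$ be its language. If $\Phi$ has no conjunction, or if its relations are pairwise disjoint, then $\Phi$ denotes the traces whose steps can be labelled by a word of $\mathcal L(\Phi)$.

## 3 Local Calculi

### 3.1 Certificates

**Definition 2 (Certificate).** A *verification condition* (VC) is a sentence $\forall s_1\dots s_k.\,\theta$, where $\theta$ is a Boolean combination of equalities and relational atoms in the state variables $s_i$.

A *certificate* of a closed sequent is a finite set $\Theta$ of true VCs such that the sequent is valid in every model of $\Theta$. Its *size* is the number of relation symbols in $\Theta$ and the sequent. It has *width* $k$ if all arities, and the number of variables in each VC, are at most $k$.

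A calculus is *local* if every closed sequent that it derives has a certificate.

We omit the universal quantifiers from now on. The auxiliary relations of a certificate are arbitrary: their definitions may use quantifiers, and they need not even be definable. The argument leading from $\Theta$ to the sequent is also unrestricted. We only require that $\Theta$ contains everything this argument uses about states.

**Example 1 (Summaries).** Call a closed formula a *program formula* if each of its conjunctions has the form $p\land\varphi$. Strongest trace formulas are program formulas. For a subformula $\varphi$, let $\mathit{Sum}_\varphi$ relate the first and last states of its traces, where recursion variables denote their fixed points. We use the same symbol for $X$, for $\mu X.\varphi$ and for its body $\varphi$. The following *summary VCs* are true:
$$
\begin{aligned}
p(s)&\to\mathit{Sum}_p(s,t), & R(s,t)&\to\mathit{Sum}_R(s,t),\\
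\mathit{Sum}_{\varphi_i}(s,t)&\to\mathit{Sum}_{\varphi_1\lor\varphi_2}(s,t), & p(s)\land\mathit{Sum}_\varphi(s,t)&\to\mathit{Sum}_{p\land\varphi}(s,t),
\end{aligned}
$$
$$\mathit{Sum}_{\varphi}(r,s)\land\mathit{Sum}_{\psi}(s,t)\to\mathit{Sum}_{\varphi\frown\psi}(r,t).$$
In any model of these VCs, the traces of $\varphi$ have their end points in $\mathit{Sum}_\varphi$, provided that the same holds for the free variables of $\varphi$. This follows by induction on $\varphi$, using (F1). Thus VCs of width three account for all state-based contracts of a program formula.

### 3.2 The Calculus with Oracles

**Definition 3 (Extended Calculus).** The calculus $\mathcal C^+$ consists of the rules of [9], including the additional sound rules in its appendices, and of:

- (a) cut on arbitrary trace formulas;
- (b) an axiom for each valid sequent of state predicates;
- (c) the right to enter into the contract table, without proof, any true contract of a fixed point subformula of a program formula over the program variables;
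- (d) an axiom $\Gamma,\Phi\vdash\Psi,\Delta$ whenever $\Phi$ and $\Psi$ satisfy the conditions of (F3) and $\mathcal L(\Phi)\subseteq\mathcal L(\Psi)$.

We read the rules of [9] with the conventions that their soundness requires. Recursion variables opened by induction are fresh. A contract in the table is a true Hoare triple. Each contract application uses fresh names $v_{old}$ for the earlier values of all variables that the procedure can change.

With cut, item (d) extends synchronization to all context-free grammars, and to conjunctive grammars over disjoint relations.

**Theorem 1 (Locality).** *The calculus $\mathcal C^+$ is local.*

The proof lists the VCs used by each rule and is given in Appendix A.

### 3.3 Ghost Variables

A common remedy for incompleteness is to add history or prophecy variables [1].

**Definition 4 (Ghost Variable).** A *ghost variable with $b$ bits* extends each state $s$ by a value $g\in\{0,1\}^b$, which the old atoms ignore. It comes with a binary relation $G$ and a predicate $G_0$ on extended states, such that every $s$ has an extension in $G_0$.

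- For a *history variable*, all $s,s',g$ admit some $g'$ with $G((s,g),(s',g'))$. The formula $G_0\land G^*G$ is added to the antecedent.
- For a *prophecy variable*, all $s,s',g'$ admit such a $g$. The formula $G^*G_1$ is added, where $G_1$ is $G$ restricted to targets in $G_0$.

Several ghost variables may be added one after another.

**Lemma 1 (Ghost Elimination).** *Consider a sequent whose antecedent has no one-element trace in any structure. Suppose that, after adding ghost variables with $b$ bits in total, it has a certificate of width $k\ge2$ and size $\ell$. Then the original sequent has a certificate of width $k$ and size at most $\ell\,2^{kb}$.*

*Proof.* It suffices to remove the last ghost variable. Split each $r$-ary symbol $Q$ into symbols $Q_{g_1\dots g_r}$ on unextended states, leaving the old atoms as they are. Replace each VC by its instances for all ghost values.

For a history variable, add the true VCs $\bigvee_g (G_0)_g(s)$ and, for each $g$, $\bigvee_{g'}G_{gg'}(s,s')$. For a prophecy variable, add $\bigvee_{g,g'}(G_1)_{gg'}(s,s')$ and, for each $g'$, $\bigvee_gG_{gg'}(s,s')$.

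A model of the new VCs with universe $A$ defines a model of the old certificate on $A\times\{0,1\}^b$. The added VCs let us lift each trace of the original antecedent, forwards or backwards, to a trace of the extended antecedent. The lifted trace satisfies the succedent. By (F2), so does the original trace. ∎

## 4 A Lower Bound for Trace Formula Implication

### 4.1 The Checksum Sequent

**Definition 5 (Detecting Table).** A *table* of dimensions $m,M,n\ge1$ is a map $C:[m]\times[M]\to\mathbb F_2^n$. It is *detecting* if
$$C(1,a_1)+\dots+C(m,a_m)\neq0\quad\text{for all }a\in[M]^m.$$

**Example 2.** Fill the table with $mM$ different columns of a parity-check matrix of a binary code whose minimum distance exceeds $m$. This table is detecting: one error in each of $m$ blocks always changes the checksum.

Consider a loop that runs for $m$ rounds over an array of $n$ bits. In round $i$ it picks a mask from row $i$ of the table. It moves a cursor to the right, flipping the cells that the mask selects, and then moves the cursor back. The flips are visible in the trace, but the array is not part of the state.

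The state has a code $c$ of the table and its dimensions, a round number $i$, a mask $x$, and a step counter $j$. The following five relations are pairwise disjoint. Each requires $c$ to be a code and leaves unmentioned variables unchanged.

| Relation | Enabled if | Effect |
|---|---|---|
| $\mathit{Pick}$ | $j=2n$ and $0\le i<m$ | $i'=i+1$, $j'=0$, $x'$ is any entry of row $i+1$ |
| $R_0$ (move right) | $0\le j<n$ and bit $j$ of $x$ is $0$ | $j'=j+1$ |
| $R_1$ (flip, move right) | $0\le j<n$ and bit $j$ of $x$ is $1$ | $j'=j+1$ |
| $L$ (move left) | $n\le j<2n$ | $j'=j+1$ |
| $\mathit{Stop}$ | $j=2n$ and $i=m$ | none |

The predicate $\mathit{Init}$ says that $c$ codes a detecting table, $i=0$ and $j=2n$. The predicate $\mathit{Init}_n$ also fixes the dimension $n$. All these atoms are decidable, and hence definable in first-order arithmetic.

With $R:=R_0\lor R_1$, the loop and its specification are
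$$
\begin{aligned}
\Phi_{chk} &:= (\mathit{Pick}\lor R\lor L)^*\,\mathit{Stop},\\
\Psi_{chk} &:= \mathit{Pick}\frown R^*\mathit{Odd},
\end{aligned}
$$
where
$$
\begin{aligned}
\mathit{Gap} &:= (\mu U.\,L\lor R\frown U\frown L)\frown(\mu V.\,\mathit{Pick}\lor L\frown V\frown R),\\
\mathit{End} &:= R^*(L^*\mathit{Stop}),\\
\mathit{Odd} &:= \mu X.\big(R_1\frown\mathit{End}\ \lor\ R_0\frown\mathit{Gap}\frown X\ \lor\\
&\qquad R_1\frown\mathit{Gap}\frown\mu Y.(R_0\frown\mathit{End}\lor R_0\frown\mathit{Gap}\frown Y\lor R_1\frown\mathit{Gap}\frown X)\big).
\end{aligned}
$$

**Definition 6 (Checksum Sequent).** $\Sigma$ is the sequent $\mathit{Init},\Phi_{chk}\vdash\Psi_{chk}$. The sequent $\Sigma_n$ has $\mathit{Init}_n$ in place of $\mathit{Init}$.

The specification says that some cell is flipped an odd number of times. To make this precise, note that a run with masks $u=(u_1,\dots,u_m)$ has the label word
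$$w(u):=\Big(\prod_{i=1}^m \mathit{Pick}\;R_{u_i(0)}\cdots R_{u_i(n-1)}\;L^n\Big)\,\mathit{Stop}.$$

**Lemma 2 (Meaning of the Specification).** *We have $w(u)\in\mathcal L(\Psi_{chk})$ if and only if $u_1+\dots+u_m\ne0$. In particular, $\Sigma$ and all $\Sigma_n$ are valid.*

*Proof.* $\mathit{Odd}$ generates the words of the form $R_{e_1}\mathit{Gap}\,R_{e_2}\cdots\mathit{Gap}\,R_{e_r}\mathit{End}$ with $e_1+\dots+e_r$ odd. $\mathit{Gap}$ generates those of the form $R^pL^{p+1+q}\mathit{Pick}\,R^q$ with $p,q\ge0$.

Suppose that a $\mathit{Gap}$ starts just after the letter for cell $j$ in round $i$ of $w(u)$. Then $p=n-1-j$ and $q=j$ are forced. Such a factor exists exactly if $i<m$, and it ends just before the letter for cell $j$ in round $i+1$. From the same starting point, $\mathit{End}$ matches the rest of the word exactly if $i=m$.

A parse therefore amounts to the choice of a cell $j$ for which $u_1(j)+\dots+u_m(j)$ is odd. Validity follows from (F3). ∎

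**Theorem 2 (Checksum Lower Bound).**

1. *For every $k\ge2$ there is $\varepsilon>0$ such that the following holds for all sufficiently large $n$. If $\Sigma_n$, extended by $b\ge0$ ghost bits, has a certificate of width $k$ and size $\ell$, then*
$$\log_2\ell+kb\ \ge\ \varepsilon n .$$
2. *The valid sequent $\Sigma$ has no certificate, even with finitely many ghost bits. Hence it is not derivable in $\mathcal C^+$ or in any other local calculus.*
3. *The sequent $\Sigma_n$ has certificates of width $2$ with $b=n$ and $\ell=O(n)$, and with $b=0$ and $\ell=O(n4^n)$.*

To refute a certificate of width $k$, we build a spurious run with $k+1$ rounds whose masks sum to zero. Any $k$ of its rounds will agree with a genuine run on all relations of the certificate. The genuine run, and its table, may depend on the round that is left out. The difficulty is that the auxiliary relations can depend on the entire table, and yet these different runs must agree wherever they overlap.

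### 4.2 Gluing Runs

In the next lemma, $f(C,z)$ stands for everything that a certificate records about the rounds in $J$ when the choices $z\in[M]^J$ are made.

**Lemma 3 (Gluing).** *For every $m\ge2$ there is $\delta>0$ such that the following holds for all sufficiently large $n$ and $M=2^{\lfloor n/(2m)\rfloor}$.*

*Let a bit string $f(C,z)$ be given for every table $C$ of dimensions $m,M,n$, every $J\subsetneq[m]$ and every $z\in[M]^J$. Assume that these strings have a common length of at most $2^{\delta n}$.*

*Then there are $v_1,\dots,v_m\in\mathbb F_2^n$ with sum $0$, and strings $\phi_J$ for $J\subsetneq[m]$, with this property. For every $q\in[m]$ there are a detecting table $C^q$ and a vector $a^q\in[M]^m$ such that*
$$C^q(i,a^q_i)=v_i\ \text{ for all } i\ne q,\qquad f(C^q,a^q|_J)=\phi_J\ \text{ for all } J\not\ni q .$$

The proof adapts the random sampling argument of Tao [19, Lemma 3.5], made quantitative by an entropy increment as in [18]. We write $\mathrm H$ for entropy and $\mathrm I$ for mutual information, both in bits.

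*Proof.* For $J=\{i\}$, append the entry $C(i,z_i)$ to $f(C,z)$, and pad the other strings. Let $\lambda\le2^{\delta n}+n$ be the new length. Put $K=4m^2(m+2^m)$ and define, downwards from $D_{m-1}=1$,
$$N_h=\lambda\,(mD_h+2)^m\quad(0\le h<m),\qquad D_{h-1}=KN_h\quad(1\le h<m).$$
Then $N_0$ is a polynomial in $\lambda$ that depends only on $m$. Choose $\delta$ so small that $KN_0\le M$ for all large $n$.

*Step 1: A random experiment.* Choose a table $C$ and a vector $a\in[M]^m$ uniformly and independently, and put $u_i=C(i,a_i)$. By the union bound, $C$ fails to be detecting with probability at most $M^m2^{-n}\le2^{-n/2}$.

Given natural numbers $d=(d_0,\dots,d_{m-1})$, also choose $d_h$ independent uniform vectors in $[M]^m$ for each $h$. We call them the *anchors of level $h$*. Let $B_h$ be the list of all anchors of level at least $h$.

For $J\subsetneq[m]$ and a list $B$ of vectors, a *recipe* builds a partial vector $z$. For each coordinate $i$, it prescribes one of three actions:

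- omit the coordinate;
- copy it from a specified member of $B$;
- copy it from $a$, which is allowed only if $i\in J$.

At least one coordinate must be omitted. Let $Z_J(B)$ be the list of the strings $f(C,z)$, indexed by all recipes. Define
$$W_J=Z_J(B_{|J|}),\qquad E_J(d)=\mathrm H\big(W_J\mid W_T: T\subsetneq J\big).$$
The variable $W_J$ depends on $a$ only through $a|_J$, and it contains $f(C,a|_J)$. In particular, $W_{\{i\}}$ determines $u_i$. There are at most $(|B|+2)^m$ recipes, so
$$\mathrm H(W_J)\le N_{|J|}\quad\text{whenever } d_h<D_h\text{ for all }h\ge|J|. \tag{1}$$

*Step 2: Other coordinates reveal no more than one extra anchor.* Let $|J|=h\ge1$, and let $d^J$ be $d$ with $d_{h-1}$ increased by one. We claim that
$$\mathrm H\big(W_J\mid W_T: |T|\le h,\ T\ne J\big)\ \ge\ E_J(d^J). \tag{2}$$

Let $a'$ agree with $a$ outside $J$ and have fresh uniform coordinates in $J$. Then $a'$ is uniform and independent of $C$, $a|_J$ and the anchors jointly. It can therefore serve as the extra anchor of level $h-1$. Such an anchor joins $B_0,\dots,B_{h-1}$ and leaves $B_h$ unchanged. Hence
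$$E_J(d^J)=\mathrm H\big(W_J\mid Z_{J'}(B_{|J'|},a'): J'\subsetneq J\big).$$

Now let $|T|\le h$ and $T\neq J$. Then $J'=J\cap T$ is a proper subset of $J$. Moreover, $B_{|T|}$ is part of $B_{|J'|}$, and $a_i=a'_i$ for $i\in T\setminus J$. So $W_T$ is a sublist of $Z_{J'}(B_{|J'|},a')$. Conditioning does not increase entropy, which proves (2).

*Step 3: Choosing the number of anchors.* Choose each $d_h$ independently and uniformly from $\{0,\dots,D_h-1\}$. For $|J|=h\ge1$, the differences $E_J(d)-E_J(d^J)$ telescope when summed over $d_{h-1}$. By (1), their average is at most $N_h/D_{h-1}=1/K$. We can thus fix $d$ in this range with
$$\sum_{J\ne\emptyset}\big(E_J(d)-E_J(d^J)\big)\le 2^m/K .$$
Let $W=(W_J)_{J\subsetneq[m]}$. Apply the chain rule with the sets $J$ ordered by size. With (2), this gives
$$\mathrm H(W)\ \ge\ \mathrm H(W_\emptyset)+\sum_{J\ne\emptyset}E_J(d)-2^m/K. \tag{3}$$

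Next, $a_i$ is independent of $u_i$, and also of the pair $(C,W_\emptyset)$. The entries of $C$ are mutually independent. Therefore
$$\mathrm I(u_i;W_\emptyset)\le \mathrm I(u_i;W_\emptyset\mid a_i)=\frac1M\sum_{e=1}^M \mathrm I\big(C(i,e);W_\emptyset\big)\le\frac{\mathrm H(W_\emptyset)}M\le\frac1K. \tag{4}$$

*Step 4: Generating $W$ without a table.* Let $P$ be the distribution of $(u,W)$. Define a distribution $Q$ on pairs $(v,w)$ by the following process, which uses conditional distributions of $P$.

1. Draw $v$ uniformly from $(\mathbb F_2^n)^m$. Independently, draw $w_\emptyset$ from the distribution of $W_\emptyset$.
2. Draw each $w_{\{i\}}$ from the distribution of $W_{\{i\}}$ given $W_\emptyset=w_\emptyset$ and $u_i=v_i$.
3. For $|J|\ge2$, in order of size, draw $w_J$ from the distribution of $W_J$ given $W_T=w_T$ for all $T\subsetneq J$.

Each draw uses fresh randomness. If its condition has probability zero, it returns a fixed default value.

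Since $u_i$ is uniform and determined by $W_{\{i\}}$, we have
$$n+\mathrm H(W_{\{i\}}\mid W_\emptyset,u_i)=\mathrm I(u_i;W_\emptyset)+E_{\{i\}}(d),\qquad \mathrm H(u,W)=\mathrm H(W).$$
Expanding the Kullback–Leibler divergence and using (3) and (4), we obtain
$$\mathrm{KL}(P\,\|\,Q)=\sum_i \mathrm I(u_i;W_\emptyset)+\mathrm H(W_\emptyset)+\sum_{J\ne\emptyset}E_J(d)-\mathrm H(W)\le\frac{m+2^m}{K}=\frac1{4m^2}.$$
By Pinsker's inequality, $P$ and $Q$ differ by at most $1/(2m)$ on every event.

*Step 5: Forcing the sum to be zero.* The *$q$-view* of $(v,w)$ consists of the $v_i$ with $i\ne q$ and the $w_J$ with $q\notin J$. Call it *genuine* if it equals the $q$-view of $(u,W)$ in some outcome of Step 1 with a detecting table. Under $P$, the $q$-view fails to be genuine with probability at most $2^{-n/2}$. Under $Q$, it fails with probability at most $2^{-n/2}+1/(2m)$, which is less than $1/m$ for large $n$.

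Define $Q'$ like $Q$, but draw $v$ uniformly among the tuples with sum zero. The process generates the $q$-view without consulting $v_q$, and $(v_i)_{i\ne q}$ is uniform in both cases. So the $q$-view has the same distribution under $Q'$ as under $Q$.

By the union bound, some outcome $(v,w)$ of $Q'$ has all $m$ views genuine. Let $\phi_J$ be the entry of $w_J$ for the recipe that copies $a$ on $J$ and omits all other coordinates, with the appended bits removed. An outcome that witnesses the genuineness of the $q$-view supplies $C^q$ and $a^q$. ∎

### 4.3 Proof of Theorem 2

*Part 1.* By Lemma 1 it suffices to treat $b=0$. Put $m=k+1$, take $\delta$ and $M$ from Lemma 3, and let $\varepsilon=\delta/2$. Suppose that $n$ is large and that $\Theta$ is a certificate of $\Sigma_n$ with width $k$ and size $\ell<2^{\varepsilon n}$.

For $J\subseteq[m]$ define the set of positions
$$A_J=\{0\}\cup\big(J\times\{0,\dots,2n\}\big),\qquad A=A_{[m]}.$$
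A table $C$ with code $c$ and a vector $a\in[M]^m$ determine an injective map $\rho_{C,a}$ from $A$ to states $(c,i,x,j)$, with all other variables zero:
$$\rho_{C,a}(0)=(c,0,0,2n),\qquad \rho_{C,a}(i,j)=(c,i,C(i,a_i),j).$$
Its restriction to $A_J$ depends only on $C$ and $a|_J$.

For $J\subsetneq[m]$, let $f(C,a|_J)$ list the truth values of all $\ell$ relations on the images of all tuples from $A_J$. This takes at most $\ell|A|^k\le2^{\delta n}$ bits. After padding, Lemma 3 yields $v$, the strings $\phi_J$, and the pairs $(C^q,a^q)$.

We define a structure $\mathcal A$ on $A$. A tuple of at most $k$ positions meets a proper subset $J$ of the rounds, and we read its truth values from $\phi_J$. By Lemma 3, for each $q$ the map $\rho_{C^q,a^q}$ embeds the substructure on $A_{[m]\setminus\{q\}}$ into $\mathcal S$. Any $k$ positions miss some round $q$. Hence every VC of $\Theta$, being true in $\mathcal S$, holds in $\mathcal A$.

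Now consider the trace
$$\sigma=0,\ (1,0),\dots,(1,2n),\ \dots,\ (m,0),\dots,(m,2n),\ (m,2n).$$
Its first element satisfies $\mathit{Init}_n$, because the tables $C^q$ are detecting. Each step meets at most two of the $m\ge3$ rounds, so it lies in one of the embedded substructures. It therefore satisfies exactly one of the five relations, and the resulting label word is $w(v)$.

Thus $\sigma$ satisfies $\mathit{Init}_n$ and $\Phi_{chk}$ in $\mathcal A$. Since $\sum_i v_i=0$, Lemma 2 and (F3) show that it violates $\Psi_{chk}$. This contradicts the choice of $\Theta$.

*Part 2.* A certificate of $\Sigma$ with finitely many ghost bits gives one without them, by Lemma 1. Adding the VC $\mathit{Init}_n(s)\to\mathit{Init}(s)$ gives certificates of all $\Sigma_n$ with constant width and size. This contradicts Part 1. The claim about $\mathcal C^+$ follows from Theorem 1.

*Part 3.* Add an $n$-bit history variable $g$ that starts at zero. It flips bit $j$ on an $R_1$-step with counter value $j<n$ and is otherwise unchanged. Use one predicate for each counter value $0,\dots,2n$ and one for each bit of $g$. Use one more for the extended states that the loop reaches from $\mathit{Init}_n\land g=0$.

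Take all true two-variable VCs over these symbols and those of the sequent. There are finitely many up to equivalence. They express the initial values, the preservation of reachability, and how each step from a reachable state constrains and changes $j$ and $g$. They also express that $j=2n$ and $g\ne0$ when $\mathit{Stop}$ is taken from a reachable state.

In any model, a trace of the antecedent is therefore labelled by some $w(u)$ with $\sum_iu_i\ne0$, and Lemma 2 applies. This certificate has size $O(n)$. Lemma 1 turns it into a certificate of size $O(n4^n)$ without ghost variables. ∎

## 5 Deterministic Programs

The checksum loop is nondeterministic, so it is not a `Rec` program. One might hope that local reasoning suffices at least for sequents $\mathit{stf}(S)\vdash\Psi$. This depends on an open problem of complexity theory.

Jeż and Okhotin [14] constructed a conjunctive grammar over one letter whose language is $\{a^x: x\in U\}$, where $U$ is EXPTIME-complete in binary notation. We may assume that $0\notin U$ and that no rule uses the empty word [17]. Eliminating its nonterminals one at a time turns the grammar into a closed trace formula with the single atom $a$.

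Let $\mathit{Up}=\mathit{Sb}_x^{2x+1}$, and let $\mathit{Other}$ be the complement of this relation. The formula
$$\mathit{Tick}:=\mathit{Other}^*(\mathit{Up}\lor\mathit{Up}\frown\mathit{Other}^*\mathit{Other})$$
denotes the traces with exactly one $\mathit{Up}$-step. Let $\Psi_U$ be the formula of the grammar with $\mathit{Tick}$ in place of $a$.

Consider the map that sends a set of positive integers to the traces whose number of $\mathit{Up}$-steps lies in that set. It preserves arbitrary unions and binary intersections, and it turns addition of sets into chop. Hence $\Psi_U$ denotes the traces whose number of $\mathit{Up}$-steps lies in $U$.

**Example 3.** Consider the procedure

```
count { if x = 0 then skip
        else if even(x) then x := x/2;     count(); count(); x := 2*x
                        else x := (x-1)/2; count(); count(); x := 2*x+1 }
```

By induction on $x\ge0$, a call restores $x$ and performs exactly $x$ $\mathit{Up}$-steps. Yet it visits only the values $\lfloor x/2^i\rfloor$. In particular, the following sequent is valid:
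$$\Sigma_{cnt}:\qquad \mathit{stf}(\mathit{count}())\ \vdash\ (x\notin U)\lor\Psi_U .$$

**Theorem 3 (Certificates for Rec Programs).** *The following are equivalent:*

1. *Every valid sequent $\mathit{stf}(S)\vdash\Psi$, with $S$ a* `Rec` *program and $\Psi$ closed, has a certificate.*
2. *The sequent $\Sigma_{cnt}$ has a certificate.*
3. NP = EXPTIME.

*Moreover, suppose that the terminating runs of $S$ have length polynomial in the number of distinct states they visit. Then every valid closed sequent $\mathit{stf}(S)\vdash\Psi$ has a certificate, without any complexity assumption. This includes all while programs.*

*Proof.* Clearly 1 implies 2. To see that 2 implies 3, let $\Theta$ be a certificate of $\Sigma_{cnt}$. We show that $U$ is in NP.

On input $x\ge1$, list the $O(1+\log x)$ states visited by the run from $x$, with all other variables zero. Guess a structure on these states for the symbols of $\Theta$ and $\Sigma_{cnt}$. Accept if

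- the structure satisfies $\Theta$,
- the predicate "$x\notin U$" is false at the initial state, and
- all other atoms of $\Sigma_{cnt}$ have their standard meaning.

As $\Theta$ is fixed, this takes time polynomial in the length of $x$.

If $x\in U$, the restriction of $\mathcal S$ is accepted. Conversely, let a structure be accepted. By (F2), the run from $x$ is a trace of the antecedent in that structure. Since $\Theta$ is a certificate, the run satisfies $\Psi_U$ there. By (F2) again, it satisfies $\Psi_U$ in $\mathcal S$. Hence $x\in U$.

The remaining claims are proved in Appendix B. ∎

Thus, unless NP = EXPTIME, no local calculus is complete even for one procedure that calls itself twice. For the class of all local calculi, the assumption cannot be removed without separating NP from EXPTIME. The positive parts of Theorems 2 and 3 assert that certificates exist. They do not assert derivability in $\mathcal C^+$.

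## 6 Related Work

Heidler and Hähnle [9] is the closest work. It identifies sequents beyond the reach of particular rules and points to the undecidability of grammar inclusion. The incompleteness theorem of Clarke [3] rests on undecidability over finite interpretations, and our passage to finite sets of states in Section 5 follows that idea. Theorem 2 uses no undecidability or complexity assumption. We know of no earlier lower bound for trace formula implication that survives oracles for both arithmetic and grammar inclusion.

Hoenicke, Majumdar and Podelski [10] study invariants over a bounded number of threads. Karbyshev et al. [15] use substructures to show that universal invariants do not exist. Both concern inductive invariants of a prescribed form, whereas a certificate may be combined with any sound argument about traces.

With its auxiliary relations existentially quantified, a certificate is a sentence of the logic SNP [7]. Afrati, Cosmadakis and Yannakakis [2] proved that certain path queries are not expressible in Datalog. This corresponds to a lower bound for a class of Horn certificates. Theorem 2 allows arbitrary universal sentences and gives an exponential bound on their number of relations.

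Regularizing a hypergraph by random samples appears in the work of Tao [19] and Ishigami [12]. Step 2 of Lemma 3 is a finite version of Tao's exchange argument. The telescoping of entropies is familiar from correlation rounding [18]. We add the use of these tools to splice runs over different detecting tables into a run with checksum zero. The specification $\Psi_{chk}$ borrows the idea by which Holt et al. [11] recognize nontrivial elements of wreath products: guess one cell and follow it. The power of one-letter conjunctive grammars, used in Section 5, was discovered by Jeż [13].

## 7 Conclusion

State-based contracts and grammar-based synchronization do not yield a complete calculus for trace formula implication, even with cut and with oracles for both. The same holds for every calculus whose theorems follow from finitely many universal conditions on states. Finite ghost state does not help. At any fixed width, the $n$-bit checksum needs exponentially many auxiliary relations, or a constant fraction of the ghost bits that would store the checksum itself.

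A complete calculus therefore needs a non-local principle, such as unbounded ghost state or an encoding of traces in arithmetic. For deterministic recursive programs the same conclusion holds exactly if NP ≠ EXPTIME, and for while programs this obstacle is absent. Our constant $\varepsilon$ decreases rapidly with the width $k$, and we have not determined its optimal dependence on $k$.

## A Proof of Theorem 1

Fix a derivation of a closed sequent. We use the rule names of [9]. Recall that an inner sequent carries a set $\xi$ of hypotheses of the form $X\land p\subseteq X'$ or $X\land p\subseteq\Psi$. Write $P$ for the conjunction of the state predicates in its antecedent.

**Parameters.** Contract applications introduce names $v_{old}$, and quantifier rules introduce eigenvariables. For each such application, take a new parameter $t$ that ranges over states. The name $v_{old}$ denotes $t(v)$. An eigenvariable for $\exists y.p$ on the left denotes a chosen witness for $p$ in $t$, given the earlier parameters, or $0$ if there is none. Universal quantifiers on the right are dual.

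Each atom of the derivation thereby becomes a relation on finitely many states, namely its usual arguments and its parameters. Below we display only the newest parameter.

**Sequents in other structures.** Put into $\Theta$ the summary VCs of all program formulas for which the derivation uses contracts. Call a valuation *admissible* if it satisfies $\xi$ and, for each recursion variable $X$ of these formulas, all traces assigned to $X$ have their end points in $\mathit{Sum}_X$. Renamed copies of $X$ have the same summary. Other formulas use their own variables.

A sequent *holds* in a structure if its inclusion is satisfied for all parameter values and all admissible valuations. The contract table plays no part in this definition.

Let $X$ be a variable of one of these program formulas. By Example 1, its binder $\mu X.\varphi$ and the body $\varphi$ have their end points in $\mathit{Sum}_X$, in any model of $\Theta$ and under any admissible valuation. This persists through unfolding and lengthening, which substitute for $X$ only formulas with that same property. The approximants of $\mu X.\varphi$ are subsets of it, so they have the property too.

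For each rule application we now add finitely many true VCs to $\Theta$. In any model of them, the conclusion will hold whenever the premises do.

**Logical rules, CUT, PRED and (b).** Add $\mathit{true}(s)$ and all true Boolean relationships between the finitely many predicates involved, such as $p(s)\lor\bar p(s)$. The rules then follow by Boolean reasoning on sets of traces. For an eigenvariable $y_0$ on the left, also add $(\exists y.p)(s)\to p[y_0/y](s,s)$, and instantiate the new parameter with the first element of the trace. The rule on the right is dual. Cut on trace formulas needs no VC.

**REL.** Add $P(s)\land R(s,s')\to R'(s,s')$, which is the side condition.

**CH-ID, END-ID, CH-UPD and END-UPD.** Add, respectively,
$$P(s)\land\mathit{Id}(s,s')\to P(s'),\qquad P(s)\land\mathit{Sb}_x^a(s,s')\to \mathit{spc}_{x:=a}(P)(s'),$$
where $\mathit{spc}$ is the strongest postcondition. Split a trace after its first step. The VC makes the last premise applicable to the remainder, and the other premises cover the first step.

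**RVAR, ARB1, ARB2, CH-PREDL, CH-PREDR and the rules distributing chop.** Given $\mathit{true}(s)$, these follow directly from admissibility and Definition 1.

**Unfolding and lengthening, also under chop.** These replace a formula by one with the same denotation in every structure. For lengthening, the approximants of the new formula are a cofinal subsequence of those of the old one, and (F1) applies.

**SYNC and (d).** Use (F3). Where conjunction occurs, add the VCs stating that the relations are disjoint.

**FPI.** Let $\gamma_1^i$ and $\gamma_2^i$ be the approximants of $\mu X_1.\Phi$ and $\mu X_2.\Psi$, and let $I$ be the invariant. We show by induction that the traces of $\gamma_1^i$ that start in $I$ belong to $\gamma_2^i$. This is trivial for $i=0$.

If it holds for $i$, then assigning $\gamma_1^i$ and $\gamma_2^i$ to the fresh variables $X_1$ and $X_2$ gives an admissible valuation for the second premise. That premise yields the claim for $i+1$. The conclusion follows from (F1) and the first premise. For FPI-ALT, replace each $\gamma_2^i$ by the denotation of the succedent formula.

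**MC, CH-MC and (c).** The main premise differs from the conclusion only in its contract table, so there is nothing to prove.

**CH-RVAR, CH-FPI and their variants.** Let $(\mathit{pre},\mathit{post})$ be the contract used for $X$. Add
$$P(t)\land\mathit{pre}(t)\land\mathit{Sum}_X(t,s)\ \to\ P[v_{old}/v](t,s)\land\mathit{post}(t,s).$$
This VC is true, because the contract is true and the variables that are not renamed stay unchanged.

Split a trace of the antecedent at the chop. Its first part runs from some $t$ to some $s$ with $\mathit{Sum}_X(t,s)$. This part belongs to the first factor of the succedent: by $\xi$ for CH-RVAR, by identity for CH-RVAR-EQ, and by the induction above for CH-FPI and CH-FPI-ALT. The first premise gives $\mathit{pre}(t)$. With the new parameter set to $t$, the VC makes the last premise applicable to the second part.

The derivation is finite, so $\Theta$ is finite. By induction on the derivation, the end sequent holds in every model of $\Theta$. It has no parameters, hypotheses or free recursion variables. Hence $\Theta$ is a certificate. ∎

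## B Remaining Claims of Theorem 3

A *successor structure* has universe $\{0,\dots,N\}$, the successor relation $\mathit{Succ}$, and predicates $\mathit{Min}$ and $\mathit{Max}$ for its end points. We use Fagin's theorem [6] in the normal form of Leivant [16], also proved in [5]:

> Every NP class of finite successor structures is defined by a sentence $\exists\bar Q\,\forall\bar y.\,\theta$, where $\bar Q$ are relation variables and $\theta$ is quantifier-free.

Assume NP = EXPTIME, and let $\mathit{stf}(S)\vdash\Psi$ be valid. We construct a certificate.

**Checking a finite structure.** Let $\mathcal K$ be the class of successor structures over the atoms of the sequent such that

- (i) the binary relations of $\mathit{stf}(S)$ are partial functions, and the two guards of each conditional are complementary;
- (ii) $\mathit{stf}(S)$ has a trace from $0$, and this trace satisfies $\Psi$.

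By (i), the program runs deterministically, so there is at most one trace from $0$. In a terminating run, no procedure is entered in the same state as a pending call of itself. The call depth is therefore $O(N+1)$, and the run has length $2^{O(N+1)}$. By (F2), $\mathcal K$ is in EXPTIME, and hence in NP. Let $\exists\bar Q\,\forall\bar y.\,\theta$ define it.

For each state $t$ from which $S$ terminates, order the states of the run by first occurrence. Call this order $\le_t$, with successor relation $\mathit{Succ}_t$ and maximum predicate $\mathit{Max}_t$. The resulting successor structure belongs to $\mathcal K$, because the sequent is valid. Fix witnesses $\bar Q_t$ for it.

Regard all these as relations with an extra argument $t$, empty if $S$ diverges from $t$. Let $\theta_t$ be $\theta$ with these relations, and with $y=t$ for $\mathit{Min}(y)$. Then the following VC is true:
$$\bigwedge_i y_i\le_t y_i\ \to\ \theta_t(\bar y). \tag{5}$$

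**Excluding gaps.** In an arbitrary model, we must ensure that the elements of a trace form a whole successor structure. For this we run a monitor along the trace. It has a parameter $t$, a register $h$ that holds a state, and a flag that is *ok* or *fail*. On a step to $s'$ it acts as follows:

- If $s'\le_t h$, it does nothing.
- Otherwise, if $\mathit{Succ}_t(h,s')$, it sets $h:=s'$.
- Otherwise, it sets the flag to *fail*.

For each subformula $\varphi$ of $\mathit{stf}(S)$ other than a guard, define $\mathit{Sum}^{e,e'}_\varphi(t,s,h,s',h')$ in $\mathcal S$. It says that some trace of $\varphi$ from $s$ to $s'$ takes the monitor from register $h$ and flag $e$ to register $h'$ and flag $e'$.

A monitor step has a quantifier-free definition. So the summary VCs of Example 1 carry over: the VC for a relation includes one monitor step, and the VC for chop passes on the register and the flag. On a genuine run from $t$, started with $h=t$, the register always holds the largest state seen so far. Hence these VCs are also true:
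$$\neg\mathit{Sum}^{ok,fail}_{\mathit{stf}(S)}(t,t,t,s',h'),\qquad \mathit{Sum}^{ok,ok}_{\mathit{stf}(S)}(t,t,t,s',h')\to\mathit{Max}_t(h'). \tag{6}$$

Let $\Theta$ consist of (5), (6), the extended summary VCs, and the following true VCs:

- $\le_t$ is transitive and antisymmetric, and $s\le_t t$ implies $s=t$.
- $\mathit{Succ}_t(h,h')$ implies $h\le_t h'$ and $h\ne h'$.
- $\mathit{Succ}_t(h,h')$ and $s\le_t h'$ imply $s=h'$ or $s\le_t h$.
- $\mathit{Succ}_t$ is a partial function that is undefined on $\mathit{Max}_t$.
- Each of $\mathit{Succ}_t(h,h')$ and $\mathit{Max}_t(h)$ implies $h\le_t h$.

**Correctness.** Let $\sigma$ be a trace of $\mathit{stf}(S)$ from $t$ in a model of $\Theta$. Run the monitor on $\sigma$, starting with $h=t$ and flag *ok*. By the summary VCs and (6), it never fails, and its final register value satisfies $\mathit{Max}_t$.

Let $t=h_0,\dots,h_N$ be the successive register values. They form a $\mathit{Succ}_t$-chain, so they are distinct. By induction on $i$, every $s\le_t h_i$ is among $h_0,\dots,h_i$. Hence the elements of $\sigma$ are exactly $h_0,\dots,h_N$. On this set, $\mathit{Succ}_t$ is exactly the successor relation, and $\mathit{Max}_t$ holds only at $h_N$.

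The induced substructure is therefore a successor structure. By (5) it belongs to $\mathcal K$. By (F2), $\sigma$ is a trace of $\mathit{stf}(S)$ from the least element of this substructure, and by (i) it is the only one. By (ii) and (F2), it satisfies $\Psi$ in the model. Thus $\Theta$ is a certificate, and statement 3 implies statement 1.

**Short runs.** Suppose that the length of terminating runs of $S$ is bounded by a polynomial in the number of distinct states visited. Add this bound to (ii). Then $\mathcal K$ is in P by (F2), and the construction needs no complexity assumption. A while program has finitely many control locations, and a terminating run never repeats a pair of location and state. For such programs the bound is linear. ∎
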